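\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Lap}{\mathcal L}
\newcommand{\pp}{\mathsf p}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimality Testing by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many comparisons of function values are needed to decide whether a given point is close to the minimizer of a strongly convex function on $\R^n$. Finding the minimizer, or even one gradient direction, takes $\Omega(n)$ comparisons. We prove that for polynomials of any fixed degree and condition number $\kappa$, testing is polynomially cheaper and its exponent is quantized. Outside a null set of parameters, the query complexity is $\widetilde\Theta(n^{1-1/k})$ for a positive integer $k$, which we characterize through tree-shaped contractions of derivatives. Every $k$ occurs already for quadratics, where separating distance $\varepsilon$ from $2\varepsilon$ has $k=\Theta(\sqrt\kappa)$. For analytic functions, estimating the distance to the minimizer within $\delta$ takes $n^{1-\Theta(1/\log(1/\delta))}$ comparisons, and the same queries locate the minimizer within $\delta$ in every coordinate. For functions that are only $C^\infty$, testing can require $\Omega(n)$ queries.
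\end{abstract}

\section{Introduction}
In optimization from preference feedback, an objective $f$ on $\R^n$ is visible only through the comparison oracle
\begin{align}\label{eq:oracle}
O_f^{\mathrm{Comp}}(x,y)=\begin{cases}1&f(x)\ge f(y),\\-1&f(x)\le f(y),\end{cases}
\end{align}
where ties are broken arbitrarily. Much is now known about \emph{searching} with this oracle. There are methods for strongly convex functions~\cite{JNR}, convex preference relations~\cite{SX} and nonconvex functions~\cite{WZT}. For smooth convex functions, an accelerated method~\cite{RM} nearly matches a lower bound for function values~\cite{Dorn}. Each of these methods pays at least a factor of $n$.

Tao, Zhang, Wang, Zhang and Li~\cite{Tao} showed that \emph{testing} can avoid this factor. Estimating the direction of $\nabla f(x)$ to accuracy $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ comparisons, whereas a proposed direction can be tested with $O(1)$. They also pointed out that little is known about property testing in continuous optimization. The property that matters most in optimization is optimality, and the gradient does not determine it: the distance to the minimizer also depends on the curvature along directions that take $\Omega(n)$ queries to find. Can we tell whether a point is nearly optimal for less than the price of one gradient step?

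The closest precedent that we know is statistical. Kong and Valiant~\cite{KV} estimated the optimal loss of a well-conditioned linear regression problem within $\delta$ from $n^{1-\Theta(1/\log(1/\delta))}$ random samples, proved this rate optimal, and extended the estimator to a Gaussian logistic model. They combine low-order moments with polynomial approximation, an idea that we also use. Their results concern passive samples and do not apply to adaptive queries. Hayashi and Yoshida~\cite{HY} estimated the minimum of a quadratic from a constant number of matrix entries, under entrywise bounds and with additive error proportional to $n^2$. We know of no work that determines the complexity of testing optimality, even for quadratics with exact function values.

\paragraph{Main results.}
We place the point to be tested at the origin. The objective is defined, and may be queried, on $\B=\{y:\|y\|\le3\}$. An \emph{instance} with condition number $\kappa$ is a smooth function $f$ with
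\[
\mu I\preceq\nabla^2f\preceq\kappa\mu I\quad\text{on }\B
\]
for some unknown $\mu>0$, whose minimizer satisfies $\|x^*\|\le1$. It is \emph{$B$-analytic} if also $\|\nabla^jf\|\le\mu B^jj!$ on $\B$ for all $j\ge3$.

\begin{problem}[Optimality testing]\label{prob:test}
Fix $\pp=(\kappa,\varepsilon_1,\varepsilon_2,R)$ with $\kappa>1$ and $0<\varepsilon_1<\varepsilon_2<R<1$. Given an instance with condition number $\kappa$, decide whether
\[
\textnormal{(YES)}\quad\|x^*\|\le\varepsilon_1\qquad\text{or}\qquad\textnormal{(NO)}\quad\varepsilon_2\le\|x^*\|\le R,
\]
under the promise that one of these holds.
\end{problem}

\begin{problem}[Minimizer estimation]\label{prob:est}
Fix $\kappa>1$, $B\ge1$ and $\delta\in(0,1/2)$. Given a $B$-analytic instance with condition number $\kappa$, output $\hat x$ with $\big|\|\hat x\|-\|x^*\|\big|\le\delta$ and $\|\hat x-x^*\|_\infty\le\delta$.
\end{problem}

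Algorithms are randomized and adaptive, and must succeed with probability $2/3$. We count only queries. All parameters are fixed as $n\to\infty$, and implied constants may depend on them. We prove the following; see also Table~\ref{tab:main}.
\begin{itemize}
\item \textbf{Polynomials} (Theorem~\ref{thm:main}, our main result). For every degree $d\ge2$ and almost every $\pp$, there is an integer $k\ge1$ such that Problem~\ref{prob:test} on polynomials of degree at most $d$ needs $\Omega(n^{1-1/k})$ comparisons and can be solved with $O(n^{1-1/k}\log n)$. The only exponents are therefore $0,\frac12,\frac23,\frac34,\dots$. The integer $k$ has a characterization that does not involve $n$.
\item \textbf{Quadratics} (Theorem~\ref{thm:quad}). The value of $k$ is given by a one-dimensional moment problem, and every $k$ occurs. The lower bound also holds for exact function values.
\item \textbf{Analytic functions} (Theorems~\ref{thm:est} and~\ref{thm:estlower}). For small $\delta$, Problem~\ref{prob:est} has complexity $n^{1-\Theta(1/\log(1/\delta))}$.
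\item \textbf{Smooth functions} (Proposition~\ref{prop:smooth}). Dimension-free bounds on all derivatives do not suffice for a sublinear tester.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Comparisons needed to separate distance $\varepsilon$ from $(1+\delta)\varepsilon$, for fixed $\varepsilon$, $\kappa\ge2$ and small $\delta$. The first two rows exclude a null set of parameters.}\label{tab:main}
\begin{tabular}{lll}
\hline
Objective&Query complexity&Reference\\\hline
Quadratic&$\widetilde\Theta(n^{1-1/k})$, \ $k=\Theta(\sqrt\kappa\log(1/\delta))$&Theorem~\ref{thm:quad}\\
Degree $d$&$\widetilde\Theta(n^{1-1/k})$, \ $k=k_d(\pp)$&Theorem~\ref{thm:main}\\
Analytic&$n^{1-\Theta(1/\log(1/\delta))}$&Theorems~\ref{thm:est} and~\ref{thm:quad}\\
$C^\infty$&$\Omega(n)$&Proposition~\ref{prop:smooth}\\\hline
\end{tabular}
\end{table}

All of the sublinear bounds come from one principle. Put derivative tensors of $f$ on the vertices of a tree and contract them along the edges. A tree with $k$ edges can be estimated with about $n^{1-1/k}$ queries. Conversely, if two functions agree on all trees with fewer than $k$ edges, then small random perturbations of them cannot be distinguished with $o(n^{1-1/k})$ queries. Comparisons add one further ambiguity, since they do not distinguish $f$ from an increasing function of $f$. For polynomials we resolve it exactly using L\"uroth's theorem.

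Several ingredients have antecedents. The trees are those of Butcher series~\cite{HLW}, and they also govern low-degree estimation in spiked matrices~\cite{MW}. On paths, our estimator resembles multi-pass sketches for Schatten norms~\cite{BCK}. The lower bound uses iterative Gaussian conditioning in the style of Bolthausen~\cite{Bol}, and a second moment bound as in~\cite{MRZ}. The exponent $1-1/k$ also arises, for different problems, in Boolean query complexity~\cite{BS,SSW}.

\section{Preliminaries}
\subsection{Notation}
For a tensor $S$, we write $\|S\|$ for the maximum of $|S[v_1,\dots,v_j]|$ over unit vectors, and $S[v_1,\dots,v_{j-1},\cdot]$ for the vector obtained by leaving one slot free. We identify $\R^m$ with the span of $e_1,\dots,e_m$. The normalized Laplacian on $\R^n$ is $\Lap=\Delta/(2n)$. For $g\sim N(0,I/n)$ and a polynomial $P$,
\begin{align}\label{eq:heat}
\Lap P=\tfrac12\E\,\nabla^2P[g,g],\qquad \E P(z+tg)=\sum_{i\ge0}\frac{t^{2i}}{i!}\Lap^iP(z).
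\end{align}
The first identity holds for all smooth $P$, and gives $\|\nabla^j\Lap P\|\le\|\nabla^{j+2}P\|$.

A polynomial instance of degree at most $d$ is $B$-analytic for some $B=B(d,\kappa)$. Indeed, for a unit vector $v$, the univariate polynomial $\nabla^2f(tv)[v,v]$ is bounded by $\kappa\mu$ on $[-3,3]$. Its coefficients are therefore $O(\mu)$, and polarization bounds all derivatives.

\subsection{Trees}
A \emph{family} is a finite tuple $(P_c)$ of smooth functions near a base point $b$. Unless stated otherwise, $b=0$. Our trees have vertices labeled by the indices $c$, and $|T|$ is the number of vertices. If $T$ is rooted, with root label $c$ and subtrees $T_1,\dots,T_j$, where $j\ge0$, define
\begin{align}\label{eq:tree}
u_T=\nabla^{j+1}P_c(b)[u_{T_1},\dots,u_{T_j},\cdot],\qquad
\val(T)=\nabla^jP_c(b)[u_{T_1},\dots,u_{T_j}].
\end{align}
The value is a contraction along the $\sum_i|T_i|$ edges of $T$, so it does not depend on the root. In particular, $\langle u_T,u_{T'}\rangle$ is the value of a tree with $|T|+|T'|-1$ edges. Two families with the same index set \emph{agree to order $k$} if they give the same value to every tree with at most $k$ edges, including single vertices.

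\subsection{Matching Pairs}
A \emph{model} of degree $d'$ is a family $Q=(Q_i)_{0\le i\le d'/2}$ of polynomials on some $\R^r$ with $\deg Q_i\le d'-2i$. In every dimension $n\ge r+2$ it defines the polynomial
\[
h_Q(z,w)=\sum_iQ_i(z)\frac{\|w\|^{2i}}{i!},\qquad(z,w)\in\R^r\times\R^{n-r}.
\]
Any point and any direction can be moved together into $\R^{r+2}$ by rotating $w$. Hence, for a univariate $\phi$, whether $\phi\circ h_Q$ is a YES or NO instance does not depend on $n\ge r+2$.

\begin{definition}\label{def:pair}
A \emph{$k$-matching pair} for $(d,\pp)$ consists of models $Q^0,Q^1$ of a common degree $d'\ge1$ on a common $\R^r$, and univariate polynomials $\phi_0,\phi_1$ of degree at most $d/d'$, such that:
\begin{enumerate}
\item $Q^0$ and $Q^1$ agree to order $k$;
\item $\phi_\sigma'>0$ on $h_{Q^\sigma}(\B)$ for $\sigma=0,1$;
\item $\phi_0\circ h_{Q^0}$ is a YES instance and $\phi_1\circ h_{Q^1}$ is a NO instance.
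\end{enumerate}
Let $k_d(\pp)$ be the least $k\ge1$ for which there is no $k$-matching pair.
\end{definition}

We will see that $k_d(\pp)$ is finite. Write $\pp'\prec\pp$ if $\pp'$ is a strictly stronger promise, meaning that $\kappa'<\kappa$, $\varepsilon_1'<\varepsilon_1$, $\varepsilon_2'>\varepsilon_2$ and $R'<R$. In that case $k_d(\pp')\le k_d(\pp)$.

\section{Algorithms}
Throughout this section $f$ is a $B$-analytic instance. We first develop two subroutines that both algorithms use.

\subsection{Derivatives by Comparisons}
Put $o=2e_1$. Positive affine changes of $f$ do not affect the oracle, so we assume $\mu=1$ and $f(o)=0$. After one comparison and possibly a reflection, we also assume $f(e_1)\ge f(-e_1)$. We call such an instance \emph{normalized}.

Convexity gives $\partial_1f(e_1)\ge0$. Hence $\psi(t):=f(o+te_1)$ satisfies $\psi'\ge1/2$ on $[-1/2,1/2]$. Since $\|\nabla f\|\le4\kappa$ on $\B$, the function
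\[
\tf:=\psi^{-1}\circ f
\]
is defined within distance $1/(16\kappa)$ of $o$, and $\tf(o+te_1)=t$. As in~\cite{Tao}, binary search along a reference direction turns comparisons into numbers.

Call a function $P$ \emph{accessible} at $b$ if, for all fixed $j$ and $A$, we have $\|\nabla^jP(b)\|=O(1)$, and $\nabla^jP(b)[v_1,\dots,v_j]$ can be computed within $n^{-A}$ for any unit vectors using $O(\log n)$ comparisons.

\begin{lemma}\label{lem:access}
Every fixed power of $\tf$ is accessible at $o$. Its Taylor polynomial at $o$ of any fixed degree is accessible at the origin.
\end{lemma}
\begin{proof}
By the chain rule and $\psi'\ge1/2$, the derivatives of $\tf$ of each fixed order are $O(1)$ near $o$. Comparing $y$ with $o+te_1$ compares $\tf(y)$ with $t$. Binary search therefore finds $\tf(y)$ to any inverse polynomial accuracy with $O(\log n)$ queries. A mixed finite difference with step $\tau$, formed from $2^j$ values of accuracy $\tau^{j+1}$, gives a $j$-th derivative within $O(\tau)$. Take $\tau=n^{-A-1}$. Finally, a derivative of the Taylor polynomial at the origin is a fixed linear combination of derivatives at $o$ with $-o$ inserted in some slots.
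\end{proof}

\subsection{Tree Estimation}
We estimate $u_T$ from the leaves upward, replacing each vector by an unbiased sketch built from $m$ inner products. The sketch is far from $u_T$ in norm, but its error in any fixed direction is small.

\begin{algorithm}[ht]
\caption{$\textsc{Sketch}(T)$}\label{alg:sketch}
\DontPrintSemicolon
\KwIn{a tree with root label $\Lap^iP$ and subtrees $T_1,\dots,T_j$; a sample size $m$}
Compute $\hat u_{T_l}=\textsc{Sketch}(T_l)$ independently for $l=1,\dots,j$\;
Draw $g_1,\dots,g_i\sim N(0,I/n)$ and $\xi_1,\dots,\xi_m\sim N(0,I)$\;
Evaluate each $\langle v,\xi_a\rangle$, where $v=2^{-i}\nabla^{2i+j+1}P(b)[g_1,g_1,\dots,g_i,g_i,\hat u_{T_1},\dots,\hat u_{T_j},\cdot]$\;
\Return $\hat u_T=\frac1m\sum_a\langle v,\xi_a\rangle\xi_a$\;
\end{algorithm}

\begin{proposition}\label{prop:sketch}
Fix $k\ge1$ and $\zeta>0$. Consider a family of $O(1)$ functions $\Lap^iP$, each with $i=O(1)$ and $P$ accessible at the base point. With probability $0.9$, all trees with at most $k$ edges can be evaluated within $\zeta$ using $O(n^{1-1/k}\log n)$ comparisons. With a further factor of $\log n$, all $u_T$ with $|T|\le k$ can also be found within $\zeta$ in $\ell_\infty$.
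\end{proposition}
\begin{proof}
Let $\rho=m/n\le1$, and suppose first that evaluations are exact. We prove by induction that
\begin{align}\label{eq:cov}
\E\hat u_T=u_T,\qquad\Cov(\hat u_T)\preceq O(n^{-1}\rho^{-|T|})\,I.
\end{align}
Taking a trace then gives $\E\|\hat u_T\|^2=O(\rho^{-|T|})$.

By independence and~\eqref{eq:heat}, $\E v=u_T$ and $\E\|v\|^2=O(\rho^{1-|T|})$. Fix a unit vector $e$ and apply the Efron--Stein inequality to $\langle v,e\rangle$. This quantity is linear in each $\hat u_{T_l}$, which contributes at most
\[
O(1)\,\|\Cov(\hat u_{T_l})\|\prod_{l'\ne l}\E\|\hat u_{T_{l'}}\|^2=O(n^{-1}\rho^{1-|T|}).
\]
In each $g_l$ it is a quadratic form $g_l^\top Mg_l$. Its conditional variance is at most $2\|M\|^2/n$, and $\E\|M\|^2=O(\rho^{1-|T|})$. So $\langle v,e\rangle$ has variance $O(n^{-1}\rho^{1-|T|})$. Given $v$, the output has mean $v$ and covariance at most $2\|v\|^2I/m$. This proves~\eqref{eq:cov}.

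To estimate $\val(T)$, use the expression for $v$ without its free slot. The same calculation shows that this is unbiased, with variance $O(n^{-1}\rho^{-k})$ when $T$ has at most $k$ edges. For $m=\lceil Cn^{1-1/k}\rceil$ we have $n^{-1}\rho^{-k}\le C^{-k}$, so Chebyshev's inequality gives the first claim for large $C$. For the second, take coordinatewise medians of $O(\log n)$ independent sketches.

With probability $1-o(1)$, all the Gaussian vectors have norm at most $2\sqrt n$. Evaluation errors are then amplified by at most $n^{O(1)}$, so accuracy $n^{-A}$ suffices for a large constant $A$.
\end{proof}

\subsection{Minimizer Estimation}
The idea is to follow the minimizer of $f$ over a growing ball around $o$. Trees determine the Taylor coefficients of this path at its start, and analyticity carries that information to its end. To recognize the end we use the ratio $\|\nabla f\|/\Lap f$. It vanishes only at $x^*$, and it changes by $O(1/n)$ when $f$ is replaced by $\tf$.

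\begin{lemma}\label{lem:path}
Let $f$ be normalized and let $t^*=\|x^*-o\|\in[1,3]$. There is a curve $y\colon[0,t^*]\to\B$ from $o$ to $x^*$ with $y(t)=o-t\,\nabla f(y(t))/\|\nabla f(y(t))\|$ for $t<t^*$. The functions $y(t)$ and
\[
\omega(t):=\frac{\|\nabla f(y(t))\|}{\Lap f(y(t))}\ \ge\ \frac2\kappa\|y(t)-x^*\|
\]
extend holomorphically to the $c_0$-neighborhood of $[0,t^*]$ in $\mathbb C$ and are bounded there by $C_0$. The constants $c_0,C_0>0$ depend only on $\kappa$ and $B$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $y$ minimize $\frac{1-s}2\|y-o\|^2+sf(y)$ over $\B$. First-order optimality gives $\langle y-o,x^*-y\rangle\ge0$. So $y$ lies in the ball with diameter $[o,x^*]$, and $\|y\|\le\sqrt5<3$. It follows that $(1-s)(o-y)=s\nabla f(y)$. Put
\[
a=o-y+\nabla f(y),\qquad M=(1-s)I+s\nabla^2f(y).
\]
Then $o-y=sa$, $\nabla f(y)=(1-s)a$ and $I\preceq M\preceq\kappa I$. By strong convexity, $\|a\|=\|o-y\|+\|\nabla f(y)\|\ge t^*\ge1$. Implicit differentiation gives $dy/ds=-M^{-1}a$, so $t=\|y-o\|$ satisfies $dt/ds=a^\top M^{-1}a/\|a\|\ge1/\kappa$. In terms of $t$,
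\[
\frac{ds}{dt}=\frac{\sqrt{a^\top a}}{a^\top M^{-1}a},\qquad\frac{dy}{dt}=-\frac{ds}{dt}\,M^{-1}a,\qquad\omega=\frac{(1-s)\sqrt{a^\top a}}{\Lap f(y)}.
\]
Complexifying a $j$-linear form increases its norm by at most $2^j$. Thus $\nabla f$, $\nabla^2f$ and $\Lap f$ have bounded holomorphic extensions to complex balls of a fixed radius around the points of the curve. On the curve, $a^\top a$, $a^\top M^{-1}a$ and $\Lap f\in[1/2,\kappa/2]$ are bounded away from zero. So the three right-hand sides are holomorphic and bounded in $(y,s)$ on balls of a smaller fixed radius. Picard iteration extends the solution to a disc of fixed radius around each $t\in[0,t^*]$, and these extensions agree on overlaps. The lower bound on $\omega$ follows from $\|\nabla f(y)\|\ge\|y-x^*\|$.
\end{proof}

\begin{algorithm}[ht]
\caption{Minimizer Estimation}\label{alg:est}
\DontPrintSemicolon
\KwIn{an order $K$ and a tolerance $\zeta$}
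For the family $(\tf,\Lap\tf)$ at $o$, estimate within $\zeta$ all trees with at most $K$ edges, and all coordinates of all $u_T$ with $|T|\le K$\;
\Return the minimizer of any normalized $B$-analytic instance that fits these estimates within $\zeta$\;
\end{algorithm}

\begin{theorem}\label{thm:est}
There is $c=c(\kappa,B)>0$ such that Algorithm~\ref{alg:est}, with suitable $K$ and $\zeta$, solves Problem~\ref{prob:est} using $O(n^{1-c/\log(1/\delta)})$ comparisons.
\end{theorem}
\begin{proof}
We first express Taylor coefficients by trees. For small $t$ the curve satisfies
\[
y=o-\tau\nabla\tf(y),\qquad t=\tau\|\nabla\tf(y)\|.
\]
By induction, the coefficient of $\tau^j$ in $y-o$ is a universal linear combination of the $u_T$ with $|T|=j$. Hence the coefficients of $\tau^j$ in $\|\nabla\tf(y)\|^2=\tau^{-2}\|y-o\|^2$ and in $\Lap\tf(y)$ are universal combinations of trees with at most $j+1$ edges. The chain rule for $f=\psi\circ\tf$ gives
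\[
\omega=\|\nabla\tf\|\Big/\Big(\Lap\tf+\frac{\psi''(\tf)\,\|\nabla\tf\|^2}{2n\,\psi'(\tf)}\Big).
\]
Here $\|\nabla\tf(o)\|\ge1$ and $\Lap\tf(o)\ge1/(8\kappa)-O(1/n)$. Now invert the series $t(\tau)$. It follows that the first $K$ Taylor coefficients at $t=0$ of $\omega$, and of each coordinate of $y$, are within $O_K(1/n)$ of fixed functions of $O_K(1)$ estimated quantities. These functions are $O_K(1)$-Lipschitz on the relevant range.

Next, let $G$ be holomorphic and bounded by $2C_0$ on the $c_0$-neighborhood of $[0,t_0]$, where $1\le t_0\le3$. Let $\varphi$ map the unit disc conformally onto the $c_0/3$-neighborhood of $[0,1]$, with $\varphi(0)=0$ and $\varphi(z_0)=1$. The Taylor coefficients of $G(t_0\varphi(z))$ are bounded by $2C_0$, and the first $K$ are linear combinations of the first $K$ coefficients of $G$. Therefore
\begin{align}\label{eq:continue}
|G(t_0)|\le\frac{2C_0|z_0|^K}{1-|z_0|}+O_K\Big(\max_{j<K}|G^{(j)}(0)|\Big).
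\end{align}

By Lemma~\ref{lem:access} and Proposition~\ref{prop:sketch}, the true instance fits the estimates with probability at least $2/3$. Let $f_0,f_1$ be any two instances that fit, with $t_0^*\le t_1^*$. Apply~\eqref{eq:continue} at $t_0^*$ to $\omega_0-\omega_1$ and to each coordinate of $y_0-y_1$. Since $\omega_0(t_0^*)=0$ and $y_0(t_0^*)=x_0^*$, we obtain
\[
\omega_1(t_0^*)\le\epsilon,\qquad\|x_0^*-y_1(t_0^*)\|_\infty\le\epsilon,\qquad\epsilon=O(|z_0|^K)+O_K(\zeta+1/n).
\]
Lemma~\ref{lem:path} gives $\|y_1(t_0^*)-x_1^*\|\le\kappa\epsilon/2$. So $t_1^*-t_0^*$ and $\|x_0^*-x_1^*\|_\infty$ are both $O(\epsilon)$. The identity $\|x^*\|^2=(t^*)^2+4\langle e_1,x^*\rangle-4$ then shows that the two norms differ by $O(\sqrt\epsilon)$. Choose $K=O(\log(1/\delta))$, and then $\zeta$, so that these errors are at most $\delta$ for large $n$. The number of comparisons is $O(n^{1-1/K}\log^2n)=O(n^{1-1/(2K)})$.
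\end{proof}

\subsection{Optimality Testing}
Now let $f$ be a polynomial of degree at most $d$. For $1\le j\le d$, let $P_j$ be the degree-$d$ Taylor polynomial at $o$ of the power $\tf^{\,j}$. If $\psi(t)=\sum_jc_jt^j$, then $f=\sum_jc_jP_j$. The $P_j$ are accessible but $\psi$ is unknown. To reach the exact exponent, the tester also checks which candidates for $\psi$ turn $\tf$ into a polynomial.

Let $\mathcal U$ be the set of univariate polynomials $q$ of degree at most $d$ with $q(0)=0$ and coefficients bounded by a constant $C(d,\kappa)$. We take this constant large enough that $\psi\in\mathcal U$ for every normalized instance.

\begin{algorithm}[ht]
\caption{Optimality Testing}\label{alg:test}
\DontPrintSemicolon
\KwIn{an order $k$ and a tolerance $\zeta$}
Estimate within $\zeta$ all trees with at most $k$ edges of $(\Lap^iP_j)_{i\le d/2,\,j\le d}$ at the origin\;
Draw $O_\zeta(1)$ vectors $\xi\sim N(0,I)$. For each, compute $N_{q,l}(\xi):=\nabla^l(q\circ\tf)(o)[\xi,\dots,\xi]$ within $1/n$, for all $q\in\mathcal U$ and $d<l\le1/\zeta$\;
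Let $\Lambda$ be the set of $q\in\mathcal U$ whose computed values all lie in $[-1/n,1/n]$\;
\Return Yes if some YES instance is consistent with the data, and No otherwise\;
\end{algorithm}

By linearity in $q$, the second step takes $O(\log n)$ comparisons. A normalized instance of degree at most $d$ is \emph{consistent} with the data if:
\begin{enumerate}
\item its trees are within $\zeta$ of the estimates;
\item its $\psi$ belongs to $\Lambda$;
\item its $\tf$ satisfies $\|\nabla^l(q\circ\tf)(o)\|\le\zeta$ for all $q\in\Lambda$ and $d<l\le1/\zeta$.
\end{enumerate}

We use L\"uroth's theorem in its polynomial form~\cite[Chapter~1]{Sch}: a field between $\R$ and $\R(t)$ that contains a nonconstant polynomial equals $\R(\chi)$ for a polynomial $\chi$, and every polynomial in that field is a polynomial in $\chi$.

\begin{theorem}\label{thm:upper}
If there is no $k$-matching pair for $(d,\pp)$, then for some $\zeta>0$ and all large $n$, Algorithm~\ref{alg:test} solves Problem~\ref{prob:test} on polynomials of degree at most $d$ using $O(n^{1-1/k}\log n)$ comparisons.
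\end{theorem}
\begin{proof}
\emph{The true instance is consistent.} Condition~1 and the query bound follow from Proposition~\ref{prop:sketch}. Condition~2 holds because $N_{\psi,l}=0$. For each $l$, the polynomials $N_{q,l}$ span a space of dimension at most $d$, on which Gaussian hypercontractivity gives $\E N^4\le9^l(\E N^2)^2$. Apply Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis. With $O_\zeta(1)$ samples and probability $0.9$, every $N_{q,l}$ has empirical second moment at least $\frac12\E N_{q,l}^2$. The top Hermite component shows that $\E N_{q,l}^2\ge\|\nabla^l(q\circ\tf)(o)\|^2$. So this norm is $O(1/n)$ for $q\in\Lambda$, which gives condition~3.

It remains to show that, for some $\zeta$ and all large $n$, no data are consistent with both a YES and a NO instance. Suppose otherwise. Then there is a sequence with $\zeta\to0$ and $n\to\infty$ of YES instances $f_0$ and NO instances $f_1$ that are consistent with common data. We construct a $k$-matching pair.

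\emph{A finite-dimensional limit.} Let $E_\sigma$ be a subspace containing $e_1$, the minimizer of $f_\sigma$, and all $u_T$ with $|T|\le k$ for the family $(\Lap^iP_j^\sigma)$. We may take $\dim E_\sigma$ to be a constant $r$. Identify $E_\sigma$ with $\R^r$ by an isometry fixing $e_1$. By~\eqref{eq:tree}, restricting the family to $E_\sigma$ preserves all trees with at most $k$ edges. Pass to a subsequence along which $(\Lap^iP_j^\sigma)|_{E_\sigma}\to Q_{j,i}^\sigma$ and the function $\psi$ of $f_\sigma$ tends to a polynomial $\psi_\sigma$. The families $(Q^0_{j,i})$ and $(Q^1_{j,i})$ agree to order $k$.

Let $v_1,v_2$ be a uniformly random orthonormal pair in $E_\sigma^\perp$, and fix $(z,w)\in\R^r\times\R^2$. The vector $w_1v_1+w_2v_2$ can be coupled with $\|w\|g$, where $g\sim N(0,I/n)$, so that their distance tends to zero in probability. By the Gaussian Poincar\'e inequality, $P_j^\sigma(z+\|w\|g)$ has variance $O(1/n)$. So~\eqref{eq:heat} gives, in probability,
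\[
P_j^\sigma(z+w_1v_1+w_2v_2)\longrightarrow H_j^\sigma(z,w):=\sum_iQ_{j,i}^\sigma(z)\frac{\|w\|^{2i}}{i!}.
\]
Finitely many points determine a polynomial of degree $d$ on $\R^{r+2}$. We can therefore choose $v_1,v_2$ so that the convergence holds coefficientwise.

The restrictions of $f_\sigma$ to these subspaces converge to a normalized instance $F_\sigma$ on $\R^{r+2}$. The promises are closed conditions, so $F_0$ is YES and $F_1$ is NO. Put $\tilde F_\sigma=\psi_\sigma^{-1}\circ F_\sigma$. Its derivatives at $o$ are the limits of those of the restricted $\tf_\sigma$. Thus $H_j^\sigma$ is the degree-$d$ Taylor polynomial of $\tilde F_\sigma^{\,j}$. By conditions~2 and~3 and analyticity,
\begin{align}\label{eq:poly}
\psi_\tau\circ\tilde F_\sigma\ \text{ is a polynomial of degree at most $d$ near $o$, for all }\sigma,\tau\in\{0,1\}.
\end{align}

\emph{A common scale.} By L\"uroth's theorem, $\R(\psi_0,\psi_1)=\R(\chi)$ and $\psi_\tau=\phi_\tau\circ\chi$ for polynomials $\chi,\phi_0,\phi_1$. Since $\psi_\tau'(0)>0$, we can arrange that $\chi(0)=0$, $\chi'(0)>0$ and $\phi_\tau'(0)>0$. Put $h_\sigma=\chi\circ\tilde F_\sigma$.

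Write $\chi$ as a rational expression in $\psi_0,\psi_1$. By~\eqref{eq:poly}, $h_\sigma$ is then a rational function; its denominator is not identically zero because $\tilde F_\sigma(o+te_1)=t$. Moreover, $\phi_0\circ h_\sigma$ is a polynomial. Polynomial rings over $\R$ are integrally closed, so $h_\sigma$ is a polynomial. By~\eqref{eq:poly}, $\deg\phi_\tau\cdot\deg h_\sigma\le d$ for all $\sigma,\tau$. Let $d'=\max_\sigma\deg h_\sigma$.

Each $h_\sigma$ equals its degree-$d$ Taylor polynomial. Writing $\chi(t)=\sum_j\chi_jt^j$, we get $h_\sigma=\sum_j\chi_jH_j^\sigma=h_{Q^\sigma}$, where $Q_i^\sigma=\sum_j\chi_jQ_{j,i}^\sigma$. These are models of degree $d'$, and they agree to order $k$ by multilinearity. The identity $F_\sigma=\phi_\sigma\circ h_\sigma$ holds near $o$, and hence everywhere. If $\phi_\sigma'(h_\sigma)$ vanished at a point of $\B$, then $\nabla^2F_\sigma$ would have rank at most one there, contradicting strong convexity. So $\phi'_\sigma(h_\sigma)$ is positive throughout $\B$, as it is at $o$. This is a $k$-matching pair, a contradiction.
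\end{proof}

\section{Lower Bounds}
\subsection{Removing Adaptivity}
The following use of rotation invariance is standard; see~\cite{NSW} for a similar reduction.

\begin{lemma}\label{lem:adapt}
Let $F^0,F^1$ be random continuous vector-valued functions on $\R^n$ or $\B$ whose laws are invariant under orthogonal changes of variable. An algorithm making $m\le n$ adaptive evaluations distinguishes them with advantage at most the total variation distance between their restrictions to $\R^m$.
\end{lemma}
\begin{proof}
Fix the algorithm's coins, and let $F$ be either function. We construct orthogonal matrices $O_t$, starting from $O_0=I$, with three properties. The first $t$ queries lie in $O_t\R^t$. The matrix $O_t$ and the transcript are fixed functions of $(F\circ O_t)|_{\R^t}$. Finally, $F\circ O_t$ has the law of $F$.

The next query is determined by this restriction. Choose accordingly an orthogonal $O'$ that fixes $\R^t$ pointwise and puts the query in $O_tO'\R^{t+1}$. Conditionally on the restriction, the law of $F\circ O_t$ is invariant under all orthogonal maps fixing $\R^t$ pointwise. So $O_{t+1}=O_tO'$ has the three properties. Now take $t=m$.
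\end{proof}

\begin{proposition}\label{prop:smooth}
If $\kappa>\varepsilon_2/\varepsilon_1$, there are constants $C_j$, independent of $n$, such that Problem~\ref{prob:test} needs $\Omega(n)$ queries on $C^\infty$ instances with $\|\nabla^jf\|\le\mu C_j$ for all $j\ge3$.
\end{proposition}
\begin{proof}
For small $t_0>0$ we have $(1-1/\kappa)(\varepsilon_2-t_0)>\varepsilon_2-\varepsilon_1$. So there is a smooth $h$ that vanishes on $(-\infty,t_0]$ and has $1/\kappa-1\le h''\le0$ and $h'(\varepsilon_2)=\varepsilon_1-\varepsilon_2$. For a uniformly random unit vector $u$, let
\[
f_\sigma(y)=\tfrac12\|y-\varepsilon_1u\|^2+\sigma h(\langle u,y\rangle).
\]
The minimizers of $f_0$ and $f_1$ are $\varepsilon_1u$ and $\varepsilon_2u$. The functions agree on $\B\cap\R^m$ unless the projection of $u$ has norm above $t_0/3$. This has probability at most $9m/(nt_0^2)$. A comparison costs two evaluations, so Lemma~\ref{lem:adapt} applies.
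\end{proof}

\subsection{Lower Bound from Matching Trees}
Distinct polynomials cannot agree on an open set, so their difference has to be hidden by noise. Let $(Q_c)$ be a family of polynomials on $\R^r$ with $\deg Q_c\le d_c$, and let $\eta>0$. Define its \emph{noisy embedding} in $\R^n$ by
\begin{align}\label{eq:embed}
\widetilde Q_c(x)=Q_c\Big(\frac{W^\top x}{\sqrt n}\Big)+\frac\eta{\sqrt n}\sum_{j=1}^{d_c}G_{c,j}[x,\dots,x].
\end{align}
All entries of $W\in\R^{n\times r}$ and of the tensors $G_{c,j}\in(\R^n)^{\otimes j}$ are independent standard Gaussians.

\begin{proposition}\label{prop:hide}
Fix $k\ge2$, $\eta>0$, and two families of polynomials on $\R^r$ that have the same degree bounds and agree to order $k-1$. If $m=o(n^{1-1/k})$, then the restrictions of their noisy embeddings to $\R^m$ have total variation distance $o(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:hide}. We expose the two observations in $k$ rounds and couple them so that they coincide, although their hidden matrices $W$ differ. What remains after these rounds is indistinguishable from pure noise.

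\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\pp'\prec\pp$. If there is a $(k-1)$-matching pair for $(d,\pp')$, then Problem~\ref{prob:test} with parameters $\pp$ needs $\Omega(n^{1-1/k})$ comparisons on polynomials of degree at most $d$. If $\phi_0$ and $\phi_1$ are the identity, the bound also holds for exact function values.
\end{theorem}
\begin{proof}
Add the polynomial $Q_*(z)=\|z\|^2$ to both models. Its only nonzero derivative at the origin is $2I$. A tree using this label therefore has value zero or reduces to a tree with fewer edges, so the families still agree to order $k-1$. Take their noisy embeddings with degree bounds $d'-2i$ and $2$, and put
\[
\tilde h_\sigma(x)=\sum_i\widetilde Q_i^\sigma(x)\frac{\big(\|x\|^2-\widetilde Q^\sigma_*(x)\big)^i}{i!},\qquad f_\sigma=\phi_\sigma\circ\tilde h_\sigma.
\]
Then $\deg f_\sigma\le d$. With probability $1-o(1)$, the matrix $W/\sqrt n$ is within $o(1)$ of an isometry, and a net argument gives $\|G_{c,j}\|=O(\sqrt n)$. In that case $\tilde h_\sigma$ is within $O(\eta)+o(1)$, in $C^2(\B)$, of a rotation of $h_{Q^\sigma}$. Since $\pp'\prec\pp$, we can fix $\eta$ so small that $f_0$ is YES and $f_1$ is NO for $\pp$, and $\phi'_\sigma>0$ on $\tilde h_\sigma(\B)$.

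A comparison of $f_\sigma$ is then a comparison of $\tilde h_\sigma$. It can be answered from two evaluations of the noisy family, by a rule that does not depend on $\sigma$. When both $\phi_\sigma$ are the identity, the same is true of function values. The law of~\eqref{eq:embed} is orthogonally invariant. By Lemma~\ref{lem:adapt} and Proposition~\ref{prop:hide}, a tester making $o(n^{1-1/k})$ queries along any sequence of dimensions has advantage $o(1)$. A correct tester has advantage at least $1/3-o(1)$.
\end{proof}

\section{The Exact Exponent}
\begin{theorem}\label{thm:main}
Let $d\ge2$. For every $\pp$, the integer $k=k_d(\pp)$ is finite, with $k=O_{d,\kappa}\big(\log\frac2{\varepsilon_2-\varepsilon_1}\big)$, and Problem~\ref{prob:test} on polynomials of degree at most $d$ can be solved with $O(n^{1-1/k}\log n)$ comparisons. For all $\pp$ outside a set of Lebesgue measure zero, it needs $\Omega(n^{1-1/k})$ comparisons.
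\end{theorem}
\begin{proof}
Choose $\pp''\succ\pp$ with condition number $\kappa+1$ and gap $\varepsilon_2''-\varepsilon_1''\ge(\varepsilon_2-\varepsilon_1)/2$. Theorem~\ref{thm:est} with $\delta=(\varepsilon_2-\varepsilon_1)/5$ solves the problem for $\pp''$. By Theorem~\ref{thm:lower}, a $(j-1)$-matching pair for $\pp$ can exist only if $1/j\ge c/\log(1/\delta)$. This bounds $k$, and Theorem~\ref{thm:upper} gives the algorithm.

Call $\pp$ \emph{regular} if $k_d(\pp')=k_d(\pp)$ for some $\pp'\prec\pp$. At a regular point, Theorem~\ref{thm:lower} gives the lower bound when $k\ge2$, and the case $k=1$ is trivial. Two irregular points with the same $k$ are incomparable under $\prec$. Any pairwise incomparable set is a Lipschitz graph over a subset of the hyperplane orthogonal to $(1,1,-1,1)$. So the irregular points lie in countably many null sets.
\end{proof}

For quadratics the answer is explicit. Let $\mathcal M_\kappa$ be the set of nonzero finite positive measures $\nu$ for which $\operatorname{supp}\nu\cup\{1\}$ lies in some interval $[s,\kappa s]$. Put $D(\nu)=(\int t^{-2}d\nu)^{1/2}$. Set $\alpha_0=\infty$, and for $k\ge1$ let
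\[
\alpha_k=\sup\Big\{\frac{D(\nu_1)}{D(\nu_0)}:\ \nu_0,\nu_1\in\mathcal M_\kappa,\ \int t^jd\nu_0=\int t^jd\nu_1\text{ for }0\le j<k\Big\}.
\]

\begin{lemma}\label{lem:alpha}
The supremum is attained by finitely supported measures, and $\kappa^2=\alpha_1>\alpha_2>\cdots$. With $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,
\[
\alpha_k\ge\frac{1+\beta^{k+1}}{1-\beta^{k+1}},\qquad\alpha_k^{-2}\ge1-36\beta^{2\lfloor(k+1)/4\rfloor}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:alpha}.

\begin{theorem}\label{thm:quad}
If $\alpha_k<\varepsilon_2/\varepsilon_1<\alpha_{k-1}$, then Problem~\ref{prob:test} on quadratics can be solved with $O(n^{1-1/k}\log n)$ comparisons, and needs $\Omega(n^{1-1/k})$ queries even with exact function values. For $\kappa\ge2$ and $\varepsilon_2/\varepsilon_1=1+\delta\le2$, we have $k=\Theta(\sqrt\kappa\log(2/\delta))$ with absolute constants.
\end{theorem}
\begin{proof}
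For $d=2$, strong convexity forces $d'=2$. So the $\phi_\sigma$ are affine and may be replaced by the identity. The constants $Q_1^0=Q_1^1$ are positive, and we scale them to $1/2$. Up to a common additive constant, a model is then
\[
h_Q(z,w)=\tfrac12z^\top Az+b^\top z+\tfrac12\|w\|^2.
\]
Among trees with at least one edge, only paths can have nonzero value. The path with $j+1$ edges has value $b^\top A^jb=\int t^jd\nu$, where $\nu$ is the spectral measure of $b$ under $A$. Also $\|x^*\|=D(\nu)$. Every finitely supported $\nu\in\mathcal M_\kappa$ arises in this way, and we may scale both vectors $b$ by a common factor. Hence a $k$-matching pair exists exactly when $\varepsilon_2/\varepsilon_1\le\alpha_k$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound with $k\ge2$, take measures attaining $\alpha_{k-1}$ and push them forward by $t\mapsto\epsilon+(1-\epsilon)t$. Their moments still agree, their condition numbers drop below $\kappa$, and for small $\epsilon$ their ratio still exceeds $\varepsilon_2/\varepsilon_1$. After scaling they form a $(k-1)$-matching pair for some $\pp'\prec\pp$, so Theorem~\ref{thm:lower} applies. The estimate of $k$ follows from Lemma~\ref{lem:alpha} and $\log(1/\beta)=\Theta(1/\sqrt\kappa)$.
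\end{proof}

\begin{theorem}\label{thm:estlower}
There is $C=C(\kappa)$ such that, for all sufficiently small $\delta$, Problem~\ref{prob:est} needs $\Omega(n^{1-C/\log(1/\delta)})$ queries, even for quadratics with exact function values.
\end{theorem}
\begin{proof}
An estimator separates $\varepsilon_1=1/2$ from $\varepsilon_2=1/2+3\delta$. By Lemma~\ref{lem:alpha}, $\varepsilon_2/\varepsilon_1<\alpha_{k-1}$ whenever $\beta^k>3\delta$. This inequality is all that the lower bound in Theorem~\ref{thm:quad} used. Take the largest such $k$.
\end{proof}

\section{Conclusions}
For polynomial and analytic objectives, optimality can be tested with polynomially fewer comparisons than one gradient direction requires. For polynomials the exponent is $1-1/k$, where $k$ is the number of edges needed for trees to separate the two cases.

Several questions remain. Our bounds differ by a factor of $\log n$, and they do not determine the exponent at irregular parameters, such as $\varepsilon_2/\varepsilon_1=\alpha_k$. The tolerance in Theorem~\ref{thm:upper} comes from compactness, and we have not bounded the computation between queries. It would also be interesting to find the growth of $k_d(\pp)$ in $d$, and to decide whether exponents are quantized for analytic functions.

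\begin{thebibliography}{99}
\bibitem{BS} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{BCK} V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, and L. Yang. Matrix norms in data streams: faster, multi-pass and row-order. ICML, 2018.
\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem{HLW} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}, 2nd ed. Springer, 2006.
\bibitem{HY} K. Hayashi and Y. Yoshida. Minimizing quadratic functions in constant time. NeurIPS, 2016.
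\bibitem{JNR} K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. arXiv:1209.2434.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem{MRZ} A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. NeurIPS, 2015.
\bibitem{MW} A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
\bibitem{NSW} D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. FOCS, 2022.
\bibitem{RM} P. Richt\'arik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
\bibitem{SX} K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.
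\bibitem{Sch} A. Schinzel. \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.
\bibitem{SSW} A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. STOC, 2021.
\bibitem{Tao} X. Tao, C. Zhang, H. Wang, Y. Zhang, and T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.
\bibitem{WZT} H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li. Finding stationary points by comparisons. arXiv:2606.27082.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:hide}}\label{app:hide}
\subsection{Weighted Coordinates}
We first turn agreement of trees into a statement about monomials. Given weights $\lambda_l$ for the variables $z_l$, the weight of a monomial is the sum of the weights of its factors.

\begin{lemma}\label{lem:weights}
Let $k\ge2$, and let $(Q_c^0),(Q_c^1)$ agree to order $k-1$. After an orthogonal change of variables in each family, there are weights $1\le\lambda_l\le(k+1)/2$ such that:
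\begin{enumerate}
\item[(a)] if a monomial $z_l\mathfrak m$ occurs in some $Q_c^\sigma$, then $\mathfrak m$ has weight at least $\lambda_l-1$;
\item[(b)] every monomial of $Q_c^0-Q_c^1$ has weight at least $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\lfloor k/2\rfloor$. The vectors $u_T$ with $|T|\le\ell$ have the same Gram matrix in both families, so after an orthogonal map they coincide. Let $E_j=\operatorname{span}\{u_T:|T|\le j\}$ for $0\le j\le\ell$. Choose an orthonormal basis adapted to this flag. Give weight $j$ to the basis vectors in $E_j\cap E_{j-1}^\perp$. Give weight $(k+1)/2$ to those in $E_\ell^\perp$, which we call \emph{outer}.

For (a), suppose that $\mathfrak m$ has weight $w<\lambda_l-1$. Then it has no outer variable, $w$ is an integer, and $w+1\le\ell$. Insert the basis vectors of $\mathfrak m$ into the corresponding derivative of $Q_c^\sigma$ at the origin, leaving one slot free. By~\eqref{eq:tree} the result lies in $E_{w+1}$, which is orthogonal to the $l$-th basis vector. So $z_l\mathfrak m$ has coefficient zero.

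For (b), take a monomial of weight below $k$. If it has an outer variable, the remaining factors have weight below $(k-1)/2$, and both coefficients vanish by (a). Otherwise its weight is at most $k-1$. Its coefficient is then the same linear combination of trees with at most $k-1$ edges in both families.
\end{proof}

This change of variables does not affect the law of~\eqref{eq:embed}. The total variation distance is nondecreasing in $m$, so we may assume $m\ge n^{1-1/k}/\log n$. With $\theta=\sqrt{m/n}$, we then have
\begin{align}\label{eq:theta}
\sqrt n\,\theta^k\to0,\qquad n^{-1/2}=O(\theta^{k-1/2}).
\end{align}
From now on $W$ and the $G_{c,j}$ are restricted to $\R^m$. Put $Z=W/\sqrt n$ and $S_{c,j}=\nabla^jQ_c(0)/(\eta\,j!)$. The constants $Q_c(0)$ agree in the two families. It therefore suffices to couple the collections $Y$ of tensors
\[
Y_{c,j}[v_1,\dots,v_j]=G_{c,j}[v_1,\dots,v_j]+\sqrt n\,S_{c,j}[Z^\top v_1,\dots,Z^\top v_j].
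\]

\subsection{Exposing the Observation}
Fix one family. We build subspaces $\{0\}=U_0\subseteq U_1\subseteq\cdots\subseteq U_k$ of $\R^m$, together with an orthonormal basis $u_1,u_2,\dots$. Write $z_a=Z^\top u_a$. A \emph{pattern} consists of a pair $(c,j)$, a free slot, and an assignment of current basis vectors to the other $j-1$ slots. Initially the only patterns are those with $j=1$.

At the start of round $t$, the history contains the vectors $z_a$ for the basis of $U_t$, all entries of $Y$ with every slot in $U_t$, and the contractions of $Y$ with all patterns used so far. Let $W'$ be the component of $W$ in $U_t^\perp$, written in an orthonormal basis. We maintain two properties, conditionally on the history. The rows of $W'$ are independent $N(0,\Sigma_t)$, where $\Sigma_0=I$. The part of $G$ orthogonal to the exposed entries is standard Gaussian and independent of $W'$. Each round $t=0,\dots,k-1$ has three steps.

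\emph{Step 1.} Contract $Y$ with each unused pattern and project onto $U_t^\perp$. These columns form a matrix
\[
X=G'+W'J_t^\top.
\]
Here $G'$ is fresh standard Gaussian noise, and $J_t$ has one row $S_{c,j}[z_{a_1},\dots,z_{a_{j-1}},\cdot]$ for each such pattern. Expose $X$. Its rows are independent $N(0,I+J_t\Sigma_tJ_t^\top)$.

\emph{Step 2.} Given $X$, the matrix $W'$ has mean $XJ_t\Sigma_{t+1}$, and independent Gaussian rows with covariance
\[
\Sigma_{t+1}=(\Sigma_t^{-1}+J_t^\top J_t)^{-1}.
\]
Let $V$ be the Gram--Schmidt basis of the columns of $X$, and add it to the basis of $U_t$ to obtain $U_{t+1}$. Expose the new vectors $z_a$. They are the rows of
\begin{align}\label{eq:new}
V^\top Z=n^{-1/2}(V^\top X)J_t\Sigma_{t+1}+n^{-1/2}\,\Gamma\,\Sigma_{t+1}^{1/2},
\end{align}
where $\Gamma$ is a standard Gaussian matrix. The columns of the conditional mean lie in the span of $V$. So the rest of $W'$ is centered and independent of $\Gamma$, as required.

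\emph{Step 3.} Expose the remaining entries of $Y$ with every slot in $U_{t+1}$. Each is a fresh standard Gaussian plus $\sqrt n\,S_{c,j}[z_{a_1},\dots,z_{a_j}]$.

Every exposed subspace is determined by the preceding history, so the unexposed noise remains standard and independent. The dimensions of the $U_t$ and the numbers of patterns are bounded independently of $n$.

\subsection{Coupling the Two Families}
We run both processes together, keeping the bases and all exposed entries of $Y$ equal. The hidden vectors $z_a$ may differ. In Steps~1 and~3 we use maximal couplings, and in Step~2 we use the same $\Gamma$. Fix a large constant $M$, and abandon the coupling if $\|\Gamma\|>M$ or $\|X\|>M\sqrt m$ in some round. Implied constants may depend on $M$.

Write $\diff(A)=A^0-A^1$ for the difference between the two processes. We show by induction that all exposed vectors satisfy, in both processes,
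\begin{align}\label{eq:inv}
(z_a)_l=O(\theta^{\lambda_l}),\qquad\diff((z_a)_l)=O(\theta^{k+1-\lambda_l}).
\end{align}
First, \eqref{eq:inv} implies
\begin{align}\label{eq:signal}
\diff\big(S_{c,j}[z_{a_1},\dots,z_{a_j}]\big)=O(\theta^k).
\end{align}
Indeed, changing the tensor costs $O(\theta^k)$ by Lemma~\ref{lem:weights}(b). Changing coordinate $l$ of one argument costs $O(\theta^{k+1-\lambda_l}\theta^{\lambda_l-1})$ by part~(a).

Call a pair of matrices $J^0,J^1$ of bounded size, with $r$ columns, \emph{graded} if column $l$ of each is $O(\theta^{\lambda_l-1})$ and column $l$ of $\diff(J)$ is $O(\theta^{k-\lambda_l})$. Under~\eqref{eq:inv}, the pair $J_t$ is graded. The first bound is Lemma~\ref{lem:weights}(a). The second is~\eqref{eq:signal} with $\theta^{\lambda_l}e_l$ as the last argument. Since $\lambda_l\ge1$, two rules follow directly:
\begin{itemize}
\item If $J$ and $K$ are graded, then $JK^\top=O(1)$ and $\diff(JK^\top)=O(\theta^{k-1})$.
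\item If $K$ is graded, $A=O(1)$ and $\diff(A)=O(\theta^{k-1})$, then $AK$ is graded.
\end{itemize}
Both $\Sigma_t$ and $\Sigma_{t+1}$ have the form
\[
(I+K^\top K)^{-1}=I-K^\top(I+KK^\top)^{-1}K,
\]
where $K$ stacks the graded matrices $J_s$ with $s<t$ or $s\le t$, respectively. By the two rules, $J_t\Sigma_t$ and $J_t\Sigma_{t+1}$ are graded, and $\diff(J_t\Sigma_tJ_t^\top)=O(\theta^{k-1})$.

In Step~1 the two row covariances are at least $I$, so Pinsker's inequality bounds the probability that the coupling fails by $O(\sqrt m\,\theta^{k-1})=O(\sqrt n\,\theta^k)$.

In Step~2 the factor $n^{-1/2}V^\top X$ is common to both processes and is $O(\theta)$. So the first term of~\eqref{eq:new} satisfies~\eqref{eq:inv}. By~\eqref{eq:theta} the second term is $O(\theta^{k-1/2})$, which suffices because $\lambda_l\le(k+1)/2\le k-1/2$. The same inequality gives $\diff(K)=O(\theta^{1/2})$. The eigenvalues of $\Sigma_{t+1}$ are bounded below, so $\diff(\Sigma_{t+1}^{1/2})=O(\theta^{1/2})$. The two second terms therefore differ by $O(\theta^k)$. This proves~\eqref{eq:inv} for the new vectors.

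In Step~3 we couple $O(1)$ Gaussians of unit variance. By~\eqref{eq:signal}, this fails with probability $O(\sqrt n\,\theta^k)$. By~\eqref{eq:theta}, all the failure probabilities tend to zero.

Finally, every pattern first used in round $t+1$ contains a vector added in round $t$. So~\eqref{eq:new} gives $\|J_{t+1}\|=O(\theta\|J_t\|+n^{-1/2})$, and hence
\begin{align}\label{eq:decay}
\|J_t\|=O(\theta^t+n^{-1/2}),\qquad\|J_k\|=O(n^{-1/2}).
\end{align}
In particular, $J_0$ is fixed and $J_t\to0$ for $t\ge1$. The limit superior of the probability of abandoning the coupling therefore tends to zero as $M\to\infty$.

\subsection{The Remainder Is Noise}
Fix a history of $k$ successful rounds, and either family. Let $Z'=W'/\sqrt n$ be the component of $Z$ in $U_k^\perp$. The unexposed part of $Y$ is standard Gaussian noise plus a signal $\sqrt n\,\mathcal R(Z')$. Each of its entries either has at least two slots in $U_k^\perp$, or has one such slot and an unused pattern.

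Since $\Sigma_k\preceq I$, the event $\|Z'\|\le2\theta$ has probability $1-o(1)$, and we condition on it. Let $Z''$ be an independent conditioned copy, and put $H=Z'^\top Z''\in\R^{r\times r}$. Entries with $i\ge2$ slots in $U_k^\perp$ contribute $O(\|H\|^i)$ to $\langle\mathcal R(Z'),\mathcal R(Z'')\rangle$. The others contribute $\operatorname{tr}(J_kHJ_k^\top)$. By~\eqref{eq:decay} and $\|H\|\le4\theta^2$,
\[
n\langle\mathcal R(Z'),\mathcal R(Z'')\rangle\le C\theta^2+C\|\sqrt n\,H\|_F^2.
\]
Dropping the conditioning on $Z''$ increases an upper bound on a nonnegative expectation by a factor of $1+o(1)$. Given $Z'$, the matrix $\sqrt n\,H$ is then a centered Gaussian in $\R^{r^2}$ with covariance at most $4\theta^2I$. So the $\chi^2$ divergence of the remainder from pure noise satisfies
\[
1+\chi^2=\E\exp\big(n\langle\mathcal R(Z'),\mathcal R(Z'')\rangle\big)\le(1+o(1))\,e^{C\theta^2}(1-8C\theta^2)^{-r^2/2}=1+o(1).
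\]
Both remainders are thus within $o(1)$ of the same Gaussian law, and they can be coupled to coincide. Letting $n\to\infty$ and then $M\to\infty$ proves Proposition~\ref{prop:hide}.\qed

\section{Proof of Lemma~\ref{lem:alpha}}\label{app:alpha}
We may normalize both measures to have mass one. The probability measures in $\mathcal M_\kappa$ form a weakly compact set, so the supremum is attained. Carath\'eodory's theorem replaces each measure by a finitely supported one on the same interval, with the same integrals of $t^{-2},1,t,\dots,t^{k-1}$. All supports lie in $[1/\kappa,\kappa]$, and point masses at its endpoints give $\alpha_1=\kappa^2$.

\emph{Lower bound.} Let $t_0,\dots,t_{k+1}$ be the extremal points on $[1,\kappa]$ of the shifted Chebyshev polynomial of degree $k+1$. Let $\ell_i$ be the Lagrange weights, so that $\sum_i\ell_iP(t_i)=P(0)$ whenever $\deg P\le k+1$. Their signs alternate. Hence $\sum_i\ell_i=1$ and $\sum_i|\ell_i|=\tau$, where $\tau=(\beta^{k+1}+\beta^{-k-1})/2$. Let $\nu_1$ and $\nu_0$ be the positive and negative parts of the measure with mass $\ell_it_i^2$ at $t_i$. Their moments of order below $k$ agree, and
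\[
\frac{D(\nu_1)^2}{D(\nu_0)^2}=\frac{\tau+1}{\tau-1}=\Big(\frac{1+\beta^{k+1}}{1-\beta^{k+1}}\Big)^2.
\]

\emph{Upper bound.} Take a feasible pair and let $j=\lfloor(k+1)/4\rfloor$. The scaled Chebyshev polynomial $q$ of degree $j$ has $q(0)=1$ and $|q|\le\min\{1,2\beta^j\}$ on the interval supporting $\nu_1$. The polynomial $P=1-(2q-q^2)^2$ has degree at most $k+1$, is divisible by $t^2$, and is at most $1$ everywhere. Therefore
\[
D(\nu_0)^2\ge\int Pt^{-2}d\nu_0=\int Pt^{-2}d\nu_1\ge(1-36\beta^{2j})D(\nu_1)^2.
\]

\emph{Strict monotonicity.} Suppose that $\alpha_k=\alpha_{k+1}=\alpha$, and take a finitely supported pair attaining $\alpha_{k+1}$. Since $\alpha>1$, the measure $\nu_1-\nu_0$ is nonzero. It annihilates all polynomials of degree at most $k$, so its sign alternates on some points $t_0<\dots<t_{k+1}$. We may perturb, in either direction, the masses of $\nu_1$ at the positive points and those of $\nu_0$ at the negative points.

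Subject to agreement of the moments of order below $k$, our pair maximizes the linear functional $D(\nu_1)^2-\alpha^2D(\nu_0)^2$. Lagrange multipliers give a polynomial $q$ of degree below $k$ such that $t_i^2q(t_i)$ alternates between $1$ and $\alpha^2$. Then $(t^2q)'$ has $k$ positive zeros and a zero at the origin. This is impossible for a nonzero polynomial of degree at most $k$.\qed

\end{document}
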